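\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\St}{\mathrm{St}_{\KK,p,n}}
\newcommand{\sfg}{\mathsf{g}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\dI}{\mathrm{I}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Real}{Re}

\begin{document}

\title{Closed-form geodesics on Stiefel manifolds from conservation of angular momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Nguyen's theorem on geodesics of real and complex Stiefel manifolds, for the family of metrics that contains the embedded and canonical ones. The theorem consists of the geodesic equation and two formulas for its solution by matrix exponentials of reduced size. We obtain all three by multiplying the conserved angular momentum matrix by the position and by the velocity. The proof starts from the definition of the metric and uses no Christoffel symbols, Lagrange multipliers or submersions. It covers both base fields, all parameters and all ranks without separate cases.

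\medskip
\noindent\textbf{Keywords} Stiefel manifold $\cdot$ Geodesic $\cdot$ Noether's theorem $\cdot$ Matrix exponential

\noindent\textbf{Mathematics Subject Classification} 53C22 $\cdot$ 53C30 $\cdot$ 15A16 $\cdot$ 70H33
\end{abstract}

\section{Introduction}
Problems with orthogonality constraints in optimization and statistics are naturally posed on the Stiefel manifold of $n\times p$ matrices with orthonormal columns. Edelman, Arias and Smith \cite{EAS} computed its geodesics for the embedded and the canonical metric. H\"uper, Markina and Silva Leite \cite{HMS} joined the two in a family, indexed below by $\alpha>0$, and expressed the geodesics by exponentials of $n\times n$ matrices. (In the study of Einstein metrics, this family goes back to Jensen \cite{Jensen}.) Nguyen \cite[Theorem 1]{Nguyen} gave two formulas whose exponentials have size at most $2p$. Zimmermann and H\"uper \cite{ZH} also obtained the second one, which has since been used to compute logarithms \cite{MZM} and to study the injectivity radius \cite{AM,SMAZ}.

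The proofs known to us take one of two routes. The first derives the second-order geodesic equation and then solves it. The proof in \cite{Nguyen} imports that equation from the variational calculation in \cite{HMS}. Extending an argument that \cite{EAS} credits to Lippert, it shows that $Y^*\dot Y$ is constant, derives and solves a commutator equation for $\dot Y^*\dot Y$, and changes variables to reach a system with constant coefficients. The second formula then requires another second-order equation.

The other route, also from \cite{HMS} and presented in detail by Absil and Mataigne \cite[Section 3]{AM}, realizes the manifold as a quotient of $\mathrm{O}(n)\times\mathrm{O}(p)$. One finds the horizontal spaces and lifts, identifies the quotient metric, and applies the theorem that horizontal geodesics project to geodesics. The metric on the group is indefinite for $\alpha>\frac12$ and undefined for $\alpha=\frac12$, so this needs pseudo-Riemannian submersions and a separate argument for the canonical metric. Nguyen and Sommer \cite{NS} develop a related approach for a class of matrix groups and their quotients.

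Our proof is modeled on the unit sphere. There the angular momentum $J=\dot yy^{\mathsf T}-y\dot y^{\mathsf T}$ of a geodesic is constant, and multiplying it by $y$ gives the linear equation $\dot y=Jy$. On the Stiefel manifold we multiply the angular momentum $J$ by $Y$ and by $\dot Y$. The first product is again a linear first-order equation for the geodesic. The two products together exhibit the block matrix in Nguyen's first formula, and writing $J$ in an orthonormal frame gives the block matrix in his second. The geodesic equation comes last, by one differentiation.

The conserved quantities are classical, and the closest earlier use of them that we know is by Fedorov and Jovanovi\'c \cite[Sections 2--4]{FJ}. Working with the Dirac bracket on the cotangent bundle, they write down both momentum maps used below, express the Hamiltonians of these metrics through them, and prove integrability. Their equation (3.7) is the real case of our \eqref{eq:JY} for the canonical metric. What we contribute is the derivation of the whole of Nguyen's theorem from these conservation laws by matrix multiplication, with no equations of motion computed beforehand.

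Section~\ref{sec:background} collects the three standard facts that we need. Section~\ref{sec:geo} states and proves the theorem, and a short conclusion follows.

\section{Notations and background}\label{sec:background}
Throughout, $\KK$ is $\R$ or $\C$, and $1\le p\le n$. We write $X^*$ for the conjugate transpose and call $X$ antisymmetric if $X^*=-X$. Matrix spaces carry the real inner product $\langle X,Z\rangle=\Real\Tr X^*Z$. The Stiefel manifold is
\[
\St=\{Y\in\KK^{n\times p}: Y^*Y=\dI_p\},
\]
and $\eta$ is tangent to it at $Y$ exactly when $Y^*\eta$ is antisymmetric. It is compact, so its geodesics are defined for all time.

We use two facts from linear algebra. First, $\frac12(X-X^*)$ is the orthogonal projection of a square matrix $X$ onto the antisymmetric matrices. Hence, if $\langle\Omega,X(t)\rangle$ is constant for every antisymmetric $\Omega$, then $X(t)-X(t)^*$ is constant. Second, for square matrices $J,B$ and a rectangular matrix $W$ of any rank,
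\begin{equation}\label{eq:intertwine}
JW=WB\quad\Longrightarrow\quad e^{tJ}W=We^{tB},
\end{equation}
because $J^mW=WB^m$ for every $m\ge0$.

The one fact from geometry is Noether's conservation law. We include its usual proof.

\begin{lemma}\label{lem:noether}
Let $\varphi_s$ be a smooth one-parameter group of isometries of a Riemannian manifold with metric $(\cdot,\cdot)$, and let $X=\partial_s\varphi_s|_{s=0}$. Then $(X(\gamma),\dot\gamma)$ is constant along every geodesic $\gamma$.
\end{lemma}
\begin{proof}
Put $c(s,t)=\varphi_s(\gamma(t))$. The Levi-Civita derivative $D$ is compatible with the metric and satisfies $D_t\partial_sc=D_s\partial_tc$ \cite[Chapters 2 and 3]{doCarmo}. At $s=0$ we also have $D_t\partial_tc=0$, so
\[
\partial_t(\partial_sc,\partial_tc)=(D_s\partial_tc,\partial_tc)=\tfrac12\,\partial_s(\partial_tc,\partial_tc).
\]
The right side vanishes because isometries preserve speed.
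\end{proof}

\section{Geodesics for Stiefel manifolds}\label{sec:geo}
Fix $\alpha_0,\alpha_1>0$ and put $\alpha=\alpha_1/\alpha_0$. As in \cite{Nguyen}, the inner product of tangent vectors $\omega_1,\omega_2$ at $Y\in\St$ is $\langle\omega_1,\sfg_Y\omega_2\rangle$, where
\begin{equation}\label{eq:metric}
\sfg_Y\omega=\alpha_0\omega+(\alpha_1-\alpha_0)YY^*\omega .
\end{equation}
Up to scale, $\alpha=1$ gives the embedded metric and $\alpha=\frac12$ the canonical one.

\begin{theorem}[{Nguyen \cite[Theorem 1]{Nguyen}}]\label{thm:main}
A curve $Y(t)$ in $\St$ is a geodesic of the metric \eqref{eq:metric} if and only if
\begin{equation}\label{eq:ode}
\ddot Y+Y\dot Y^*\dot Y+2(1-\alpha)(\dI_n-YY^*)\dot Y\dot Y^*Y=0 .
\end{equation}
Given a tangent vector $\eta$ at $\tY\in\St$, put $A=\tY^*\eta$ and $S_0=\eta^*\eta$. Write $\eta-\tY A=QR$, where the columns of $Q$ form an orthonormal basis (possibly empty) of the column span of $\eta-\tY A$. Then $S_0=-A^2+R^*R$, and the geodesic with $Y(0)=\tY$ and $\dot Y(0)=\eta$ is given by both of the formulas
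\begin{align}
Y(t)&=\begin{bmatrix}\tY&\eta\end{bmatrix}
\exp\left(t\begin{bmatrix}(2\alpha-1)A&2(\alpha-1)A^2-S_0\\ \dI_p&A\end{bmatrix}\right)
\begin{bmatrix}\dI_p\\0\end{bmatrix}e^{(1-2\alpha)tA},\label{eq:geo1}\\
Y(t)&=\begin{bmatrix}\tY&Q\end{bmatrix}
\exp\left(t\begin{bmatrix}2\alpha A&-R^*\\R&0\end{bmatrix}\right)
\begin{bmatrix}\dI_p\\0\end{bmatrix}e^{(1-2\alpha)tA}.\label{eq:geo2}
\end{align}
\end{theorem}

\begin{proof}
Let $Y=Y(t)$ be the geodesic with initial data $(\tY,\eta)$, and put
\[
P=\alpha_0^{-1}\sfg_Y\dot Y=\dot Y+(\alpha-1)YY^*\dot Y .
\]

\emph{Two constant matrices.} For unitary matrices $U,V$ over $\KK$, the map $Y\mapsto UYV$ is an isometry, since $\sfg_{UYV}(U\omega V)=U(\sfg_Y\omega)V$. Apply Lemma~\ref{lem:noether} to $Y\mapsto Ye^{s\Theta}$ and $Y\mapsto e^{s\Omega}Y$, with $\Theta$ and $\Omega$ antisymmetric. It shows that
\[
\langle Y\Theta,P\rangle=\langle\Theta,Y^*P\rangle
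\qquad\text{and}\qquad
\langle\Omega Y,P\rangle=\langle\Omega,PY^*\rangle
\]
are constant, so the antisymmetric parts of $Y^*P$ and $PY^*$ are constant. Since $Y^*P=\alpha Y^*\dot Y$ is already antisymmetric, $Y^*\dot Y=A$ for all $t$. Thus $P=\dot Y+(\alpha-1)YA$, and the second constant is the angular momentum
\begin{equation}\label{eq:J}
J:=PY^*-YP^*=\dot YY^*-Y\dot Y^*+2(\alpha-1)YAY^* .
\end{equation}
Multiply \eqref{eq:J} on the right by $Y$ and by $\dot Y$. Using $Y^*Y=\dI_p$ and $Y^*\dot Y=A=-\dot Y^*Y$, we get
\begin{align}
JY&=(2\alpha-1)YA+\dot Y,\label{eq:JY}\\
J\dot Y&=Y\bigl(2(\alpha-1)A^2-\dot Y^*\dot Y\bigr)+\dot YA.\label{eq:JdY}
\end{align}

\emph{The two formulas.} By \eqref{eq:JY}, the derivative of $e^{-tJ}Y(t)e^{(2\alpha-1)tA}$ is zero. Therefore
\begin{equation}\label{eq:orbit}
Y(t)=e^{tJ}\,\tY\,e^{(1-2\alpha)tA}.
\end{equation}
Let $W_1=[\tY\ \ \eta]$ and $W_2=[\tY\ \ Q]$, and let $B_1,B_2$ be the square block matrices in \eqref{eq:geo1} and \eqref{eq:geo2}. At $t=0$, equations \eqref{eq:JY} and \eqref{eq:JdY} are the two block columns of the identity $JW_1=W_1B_1$.

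Next, $\tY^*(\eta-\tY A)=0$ gives $\tY^*Q=0$, so $W_2^*W_2=\dI$. Substituting $\eta=\tY A+QR$ into $\eta^*\eta$ gives $S_0=-A^2+R^*R$, and substituting it into \eqref{eq:J} at $t=0$ gives
\[
J=2\alpha\tY A\tY^*+QR\tY^*-\tY R^*Q^*=W_2B_2W_2^* .
\]
Hence $JW_2=W_2B_2$ as well. By \eqref{eq:intertwine}, for $i=1,2$,
\[
e^{tJ}\tY=e^{tJ}W_i\begin{bmatrix}\dI_p\\0\end{bmatrix}
=W_i\,e^{tB_i}\begin{bmatrix}\dI_p\\0\end{bmatrix},
\]
which turns \eqref{eq:orbit} into \eqref{eq:geo1} and \eqref{eq:geo2}.

\emph{The geodesic equation.} Differentiate \eqref{eq:JY} and insert \eqref{eq:JdY}:
\[
\ddot Y=J\dot Y-(2\alpha-1)\dot YA=-Y\dot Y^*\dot Y+2(1-\alpha)(\dot Y-YA)A .
\]
This is \eqref{eq:ode}, because $\dot Y-YA=(\dI_n-YY^*)\dot Y$ and $A=-\dot Y^*Y$. So every geodesic solves \eqref{eq:ode}. Conversely, \eqref{eq:ode} expresses $\ddot Y$ as a smooth function of $(Y,\dot Y)$, so its solutions are determined by their initial data. A solution in $\St$ therefore equals the geodesic with the same initial position and velocity.
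\end{proof}

The $n\times n$ formula of H\"uper, Markina and Silva Leite, as restated in \cite[equation (3.6)]{Nguyen}, reads
\[
Y(t)=e^{tJ}\exp\bigl((1-2\alpha)t\,\tY A\tY^*\bigr)\tY ,
\]
with $J$ given by \eqref{eq:J} at $t=0$. Since $(\tY A\tY^*)\tY=\tY A$, one more use of \eqref{eq:intertwine} identifies it with \eqref{eq:orbit}. Its equivalence with \eqref{eq:geo1} and \eqref{eq:geo2}, which \cite{Nguyen} obtains through the geodesic equation, is thus purely algebraic.

\section{Conclusion}
Theorem~\ref{thm:main} follows from Noether's conservation law and the two products \eqref{eq:JY} and \eqref{eq:JdY}. The only differential equation that we integrate is linear and of first order, with constant coefficients. The proof also explains why there are two formulas of reduced size. The range of the angular momentum $J$ lies in the column span of $[\tY\ \ \eta]$, which has dimension at most $2p$, and the two block matrices describe the action of $J$ on two spanning sets of that space.

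\end{document}
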